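\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Tight Approximation of Multiobjective Minimization Problems\\
Using General Ordering Cones}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This article determines, for every number~$p$ of objectives, how well a minimization problem is approximated in the Pareto sense by solutions that are (approximately) optimal for ordering cones of inner angle $\gamma\in[\frac\pi2,\pi]$. Here, the inner angle of a cone is the angle of a narrowest wedge containing it. A set that is an $\alpha$-approximation for all these cones achieves the factor
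\[
\alpha\cdot\min\left\{\frac{p}{1+(p-1)/\sqrt{1+p\kappa^2}},\;1+\kappa\right\},
\qquad\text{where }\kappa=\sqrt{\frac{-\cos\gamma}{1+\cos\gamma}},
\]
and no smaller factor is valid for any choice of $p$, $\gamma$, and~$\alpha$. This extends a theorem of Herzel, Helfrich, Ruzika, and Thielen from two to arbitrarily many objectives, which they left as an open problem. While supported solutions ($\gamma=\pi$) only guarantee the factor~$p$, the factor is bounded independently of~$p$ for each $\gamma<\pi$.

The exact factor is also obtained when cones are measured by their largest inscribed circular cone. For maximization problems, no guarantee exists for any~$p\geq2$ and $\gamma>\frac\pi2$.
\end{abstract}

\section{Introduction}
An optimization problem with several conflicting objectives usually has a great many efficient solutions. Two standard ways of reducing their number are to enlarge the \emph{ordering cone}, so that more pairs of solutions become comparable, and to \emph{approximate}, so that each solution has to be matched only up to a factor in every objective.

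It is natural to ask which factor is lost by the first approach. The two extreme cases are well understood. The Pareto cone loses nothing. Half spaces, which correspond to weighted sum scalarizations, lose a factor of~$p$ in minimization problems with $p$~objectives. Between these extremes, the loss has been expressed in terms of the size of the cones only for $p=2$. In this article, we determine it for all~$p$.

\subsection{Related Work}
Dominance cones go back to Yu~\cite{Yu}, and the general theory of multiplicative approximation of efficient sets goes back to Papadimitriou and Yannakakis~\cite{PY}. Vanderpooten et al.~\cite{VWW} combine the two concepts and study how approximations pass from smaller to larger cones. Recently, Weuste and Stiglmayr~\cite{WS} have related representation problems for a given polyhedral cone to those of a linearly transformed Pareto problem.

Results of Gla{\ss}er et al.~\cite{Glasser} imply that the supported solutions of a $p$-objective minimization problem form a $p$-approximation. Bazgan et al.~\cite{BRTV} refine this statement, prove that it is tight, and rule out an analogue for maximization. Helfrich et al.~\cite{Helfrich} bound the approximation quality of a general family of scalarizing functions in terms of their level sets and obtain tight bounds for weighted norms.

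The work closest to ours is by Herzel, Helfrich, Ruzika, and Thielen~\cite{HHRT}. For $p=2$, they call a solution \emph{$\gamma$-supported} if it is optimal for some ordering cone of inner angle~$\gamma$. Their main theorem states that $\alpha$-approximate solutions of suitable max-ordering scalarizations, one for each such cone, achieve the factor $\alpha\cdot(1+\tan(\frac\gamma2-\frac\pi4))$, and they show that this is optimal. They pose the case $p\geq3$ as an open problem and point out that even the appropriate notion of an inner angle is unclear there. We are not aware of a later solution.

The two measures of the size of a cone that we use are known in convex geometry. The first is the thickness of a spherical convex body~\cite{Lassak}, which we express through the maximal angle~\cite{IS} of the dual cone. The second is equivalent to the inradius of the cone~\cite{HS}.

\subsection{Our Contribution}
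We extend $\gamma$-supportedness to all $p\geq2$ in such a way that $\gamma=\frac\pi2$ and $\gamma=\pi$ still describe the efficient and the supported solutions. Our main result (Theorem~\ref{thm:main}) establishes the factor stated in the abstract, using only cones with at most $p$~facets. Theorem~\ref{thm:tight} shows that this factor cannot be improved, even if all ordering cones of inner angle at least~$\gamma$ are used. The main theorem of~\cite{HHRT} is the case $p=2$, and the factor~$p$ of~\cite{Glasser,BRTV} is the case $\gamma=\pi$.

The result exhibits an effect that is absent in both of these cases. From $p=6$ on, a second construction becomes the better one for some angles. For each fixed $\gamma<\pi$, the optimal factor is eventually \emph{constant} in~$p$, and it is then attained by $p$~fixed cones. For example, the optimal factor for $\gamma=\frac{2\pi}3$ equals~$2$ for all $p\geq6$. Boundedness in~$p$ is not caused by our choice of inner angle: we also determine the exact factor for the second measure (Theorem~\ref{thm:aperture}), and the two results enclose a whole class of possible definitions. Finally, we extend the impossibility result of~\cite{HHRT} for maximization to all~$p$.

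The passage from a max-ordering scalarization to a componentwise guarantee (Lemma~\ref{lem:transfer}) follows~\cite{HHRT}. The new ingredients are the two constructions of cones and the lower bound. The latter combines an angle estimate with the spherical version of Jung's theorem and the Knaster--Kuratowski--Mazurkiewicz lemma.

\section{Preliminaries}\label{sec:prelim}
This section fixes the notation and defines the inner angle of a cone in arbitrary dimension. For background, see~\cite{Ehrgott}.

\subsection{Multiobjective Optimization and Scalarizations}
Throughout, $p\geq2$ and $m:=p-1$. We write $\leqq$ for the componentwise order, $\R^p_\geqq$ and $\R^p_>$ for the sets of nonnegative and positive vectors, $e^1,\dots,e^p$ for the standard basis, and $\one$ for the all-ones vector. Norms and angles are Euclidean.

An \emph{instance} $I=(X,f)$ of a $p$-objective minimization problem consists of a nonempty set~$X$ of solutions and a function $f:X\to\R^p_>$. As in~\cite{HHRT}, we assume that $f(X)+\R^p_\geqq$ is closed. A solution~$x$ is \emph{efficient} if $f(x')\leqq f(x)$ implies $f(x')=f(x)$, and \emph{supported} if it minimizes $\ip{w}{f(\cdot)}$ for some $w\in\R^p_>$.

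\begin{definition}
A \emph{weight matrix} is a nonnegative matrix $W\in\R^{p\times p}$ with positive diagonal. For $y\in\R^p_>$, we denote by $S(W,y)$ the weighted max-ordering scalarization
\[
\min_{x\in X}\ \max_{i=1,\dots,p}\ \frac{(Wf(x))_i}{(Wy)_i}
\]
of the transformed instance $(X,Wf)$.
\end{definition}

\subsection{Orderings and Cones}
An \emph{ordering cone} is a closed convex cone $C\supseteq\R^p_\geqq$ with $C\cap(-\R^p_\geqq)=\{0\}$. We write $y\leqq_C y'$ if $y'-y\in C$. The dual cone $C^*:=\{w:\ip wd\geq0\text{ for all }d\in C\}$ satisfies $\{0\}\neq C^*\subseteq\R^p_\geqq$ and $C^{**}=C$. A solution~$x$ is \emph{optimal with respect to~$C$} if $f(x')\leqq_C f(x)$ implies $f(x)\leqq_C f(x')$ for all $x'\in X$. Every such solution is efficient. Taking the inner product with any nonzero $w\in C^*$ shows the following.

\begin{observation}\label{obs:dominated}
If $f(x)-f(x')\in C+\R^p_>$ for some $x'\in X$, then $x$ is not optimal with respect to~$C$.
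\end{observation}

Two nonzero vectors $w,w'$ define the wedge $\{d:\ip wd\geq0,\ \ip{w'}d\geq0\}$, whose dihedral angle is $\pi-\angle(w,w')$. It contains~$C$ exactly if $w,w'\in C^*$. We measure a cone by a narrowest wedge around it.

\begin{definition}\label{def:angle}
The \emph{inner angle} of an ordering cone~$C$ is
\[
\gamma(C):=\pi-\max\{\angle(w,w'):w,w'\in C^*\setminus\{0\}\}\in[\tfrac\pi2,\pi].
\]
A solution is \emph{$\gamma$-supported} if it is optimal with respect to some ordering cone~$C$ with $\gamma(C)=\gamma$.
\end{definition}

For $p=2$, these are the notions of~\cite{HHRT}. For every~$p$, the Pareto cone~$\R^p_\geqq$ has inner angle~$\frac\pi2$, and the ordering cones of inner angle~$\pi$ are the half spaces with a positive normal vector. Hence, $\frac\pi2$-supported means efficient and $\pi$-supported means supported.

Part~(ii) of the next lemma is a form of Jung's theorem on the sphere (see~\cite{Dekster}). We include its short proof.

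\begin{lemma}\label{lem:jung}
Let $c\in[0,1]$ and let $w^1,\dots,w^k\in\R^p_\geqq$ be unit vectors with $\ip{w^i}{w^j}\geq c$ for all $i,j$.
\begin{enumerate}[(i)]
\item Any two nonzero vectors $w,w'$ in their conic hull satisfy $\cos\angle(w,w')\geq c$.
\item Every~$u$ in their convex hull satisfies $\norm u^2\geq1-(1-c)\frac{k-1}k$. If $u$ has minimum norm in the convex hull, then $\sin^2\angle(u,w^i)\leq(1-c)\frac{k-1}k$ for all~$i$.
\end{enumerate}
\end{lemma}
\begin{proof}
If $w=\sum_ia_iw^i$ and $w'=\sum_ia_i'w^i$ with $a,a'\geqq0$, then $\ip w{w'}\geq c\,(\sum_ia_i)(\sum_ia'_i)\geq c\norm w\norm{w'}$, which is~(i). For a convex combination $u=\sum_ia_iw^i$, we have $\norm u^2\geq c+(1-c)\sum_ia_i^2\geq c+\frac{1-c}k$. The point of minimum norm satisfies $\ip u{w^i-u}\geq0$, that is, $\cos\angle(u,w^i)\geq\norm u$. This proves~(ii).
\end{proof}

A weight matrix~$W$ with rows $w^1,\dots,w^p$ defines the ordering cone $C_W:=\{d:Wd\geqq0\}$, whose dual is the conic hull of the rows. Thus, Lemma~\ref{lem:jung}~(i) gives
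\begin{equation}\label{eq:rows}
-\cos\gamma(C_W)=\min_{i,j}\,\cos\angle(w^i,w^j).
\end{equation}
For a unit vector~$u$ and $\omega\in[0,\pi]$, let $K(u,\omega):=\{d:\ip ud\geq\norm d\cos\frac\omega2\}$ be the \emph{circular cone} with axis~$u$ and aperture~$\omega$. Its dual is $K(u,\pi-\omega)$.

\subsection{Approximation}
\begin{definition}
A solution~$x$ \emph{$\alpha$-approximates} a solution~$x'$ \emph{with respect to~$C$} if $f(x)\leqq_C\alpha f(x')$. A set $P\subseteq X$ is an \emph{$\alpha$-approximation with respect to~$C$} if each $x'\in X$ is $\alpha$-approximated with respect to~$C$ by some $x\in P$. If no cone is named, the Pareto cone is meant. A solution is \emph{$\alpha$-approximate} for a scalarization if its value is at most $\alpha$ times the value of every solution.
\end{definition}

Whenever an angle $\gamma\in[\frac\pi2,\pi]$ is given, we use the abbreviations
\begin{equation}\label{eq:constants}
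c:=-\cos\gamma,\qquad
\kappa:=\sqrt{\frac c{1-c}},\qquad
\sigma:=\frac{p}{1+m/\sqrt{1+p\kappa^2}},\qquad
\rho_p(\gamma):=\min\{\sigma,1+\kappa\},
\end{equation}
where $\kappa=\infty$ and $\sigma=p$ for $\gamma=\pi$. Note that $1-c=1/(1+\kappa^2)$ and $1\leq\rho_p(\gamma)\leq p$, and that $\rho_p(\gamma)=1$ only for $\gamma=\frac\pi2$.

\section{Structural Results}\label{sec:min}
In the plane, every ordering cone is circular. One might therefore hope to generalize~\cite{HHRT} by rotating a circular cone in all admissible ways. This gives no guarantee at all.

\begin{example}\label{ex:circular}
Let $p\geq3$, $\gamma\in(\frac\pi2,\pi)$, $r:=\frac{\pi-\gamma}2$, and $\eta:=\arcsin(\sqrt2\sin r)-r>0$. For $M>0$, let $y:=(1,M,\dots,M)$ and consider two solutions with
\[
f(x_1)=y,\qquad f(x_2)=\tfrac14y+\tfrac M2\tan\eta\cdot e^1.
\]
Suppose that $C=K(u,\gamma)$ is an ordering cone. Since $e^j\in C$, we have $u_j\geq\sin r$ for all~$j$, so $\sin\angle(u,e^1)\geq\sqrt2\sin r$. Every nonzero $w\in C^*=K(u,2r)$ thus satisfies $\angle(w,e^1)\geq\eta$ and, hence, $\sum_{j>1}w_j\geq w_1\tan\eta$. This shows $y-M\tan\eta\cdot e^1\in C$, so $f(x_1)-f(x_2)\in C+\frac14y$. By Observation~\ref{obs:dominated}, $x_1$ is not optimal for any such cone. However, $f_1(x_2)/f_1(x_1)\to\infty$ as $M\to\infty$.
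\end{example}

The shape of the cones therefore matters. The property that we need is the following.

\begin{definition}
A weight matrix~$W$ is \emph{$\beta$-adapted} to $y\in\R^p_>$ if $(Wy)_i\leq\beta\,W_{ii}\,y_i$ for all~$i$.
\end{definition}

\begin{lemma}\label{lem:transfer}
Let $W$ be $\beta$-adapted to~$y$, let $\alpha\geq1$, and let $x'\in X$ satisfy $f(x')=ty$ for some $t>0$.
\begin{enumerate}[(i)]
\item If $x$ is $\alpha$-approximate for $S(W,y)$, then $x$ $\alpha$-approximates $x'$ with respect to~$C_W$.
\item If $x$ $\alpha$-approximates $x'$ with respect to~$C_W$, then $x$ $(\alpha\beta)$-approximates~$x'$.
\end{enumerate}
\end{lemma}
\begin{proof}
The value of $x'$ in $S(W,y)$ is~$t$. In~(i), we thus have $Wf(x)\leqq\alpha tWy=\alpha Wf(x')$. In~(ii), nonnegativity of~$W$ yields
$W_{ii}f_i(x)\leq(Wf(x))_i\leq\alpha t\,(Wy)_i\leq\alpha\beta\,W_{ii}f_i(x')$ for all~$i$.
\end{proof}

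We now give two constructions of adapted matrices with a large inner angle. The first one adds a multiple of one objective to all the others.

\begin{lemma}\label{lem:hub}
Let $\gamma\in[\frac\pi2,\pi)$. Let $H_k(\kappa)$ be the matrix whose $k$-th row is~$e^k$ and whose $i$-th row is $e^i+\kappa e^k$ for $i\neq k$. Then $\gamma(C_{H_k(\kappa)})\geq\gamma$, and $H_k(\kappa)$ is $(1+\kappa)$-adapted to every $y\in\R^p_>$ with $y_k=\min_jy_j$.
\end{lemma}
\begin{proof}
The cosine of the angle between two distinct rows is $\kappa/\sqrt{1+\kappa^2}=\sqrt c\geq c$ if one of them is row~$k$, and $\kappa^2/(1+\kappa^2)=c$ otherwise. So the first claim follows from~\eqref{eq:rows}. The second one holds because $y_i+\kappa y_k\leq(1+\kappa)y_i$.
\end{proof}

The second construction tilts all rows towards a common direction~$u$ that depends on~$y$. The amounts of tilting are chosen such that the angle condition holds for every~$u$. A concavity argument then shows that $y=\one$ is the worst case.

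\begin{lemma}\label{lem:balanced}
For every $\gamma\in[\frac\pi2,\pi]$ and $y\in\R^p_>$, there is a weight matrix~$W$ with $\gamma(C_W)\geq\gamma$ that is $\sigma$-adapted to~$y$.
\end{lemma}
\begin{proof}
For $\gamma=\frac\pi2$, take the identity matrix. For $\gamma=\pi$, take $W_{ij}=1/y_j$. Now let $0<\kappa<\infty$, so that $\sigma>1$. For $t\geq0$, define
\[
\mu(t):=\sqrt{\kappa^2+t^2}-t>0,\qquad
\psi(t):=\sigma t+\frac{\sigma-1}{\mu(t)}=a_1t+a_2\sqrt{\kappa^2+t^2},
\]
where $a_2:=(\sigma-1)/\kappa^2>0$ and $a_1:=\sigma+a_2$. The function~$\psi$ is positive, continuous, strictly increasing, and unbounded. For $\lambda\geq0$, let
\[
u_i(\lambda):=\psi^{-1}\bigl(\max\{\lambda/y_i,\psi(0)\}\bigr),\qquad i=1,\dots,p.
\]
The vector $u(\lambda)\in\R^p_\geqq$ is continuous in~$\lambda$, vanishes for $\lambda=0$, and is unbounded. Fix $\lambda>0$ such that $u:=u(\lambda)$ has norm one. By construction,
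\begin{equation}\label{eq:level}
y_i\,\psi(u_i)\geq\lambda\quad\text{for all }i,\text{ with equality if }u_i>0.
\end{equation}
Let $W$ have the rows $w^i:=e^i+\mu(u_i)\,u$.

We first check the inner angle. We have $\norm{w^i}^2=1+2u_i\mu(u_i)+\mu(u_i)^2=1+\kappa^2$. For $i\neq j$, the Cauchy--Schwarz inequality gives
\[
\ip{w^i}{w^j}=(\mu(u_i)+u_i)(\mu(u_j)+u_j)-u_iu_j
=\sqrt{\kappa^2+u_i^2}\,\sqrt{\kappa^2+u_j^2}-u_iu_j\geq\kappa^2.
\]
Thus, $\cos\angle(w^i,w^j)\geq c$, and $\gamma(C_W)\geq\gamma$ by~\eqref{eq:rows}.

Next, we show that $\ip uy\leq\lambda$. For $q\geq0$, let
\[
g(q):=\frac{\sqrt q}{\psi(\sqrt q)}=\frac{h(q)}{a_1h(q)+a_2},\qquad\text{where }h(q):=\sqrt{\frac q{\kappa^2+q}}.
\]
The maps $q\mapsto q/(\kappa^2+q)$, $t\mapsto\sqrt t$, and $t\mapsto t/(a_1t+a_2)$ are concave and increasing on $[0,\infty)$, so their composition~$g$ is concave. With $R:=\sqrt{1+p\kappa^2}$, we have
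\begin{equation}\label{eq:R}
\sigma=\frac{pR}{R+m},\qquad\sigma-1=\frac{m(R-1)}{R+m},\qquad\mu\Bigl(\frac1{\sqrt p}\Bigr)=\frac{R-1}{\sqrt p}.
\end{equation}
Hence, $\psi(1/\sqrt p)=\sqrt p\,\bigl(\frac R{R+m}+\frac m{R+m}\bigr)=\sqrt p$ and $g(1/p)=1/p$. By~\eqref{eq:level}, Jensen's inequality, and $\sum_iu_i^2=1$,
\[
\ip uy=\lambda\sum_{i=1}^pg(u_i^2)\leq\lambda\,p\,g(1/p)=\lambda.
\]
Using~\eqref{eq:level} once more, we conclude that
\[
(Wy)_i=y_i+\mu(u_i)\ip uy\leq\bigl(1+\mu(u_i)\psi(u_i)\bigr)y_i
=\sigma\bigl(1+\mu(u_i)u_i\bigr)y_i=\sigma\,W_{ii}\,y_i.\qedhere
\]
\end{proof}

Taking the better of the two constructions yields our main result. Let $\Lambda:=\{y\in\R^p_>:\ip\one y=1\}$.

\begin{theorem}\label{thm:main}
Let $p\geq2$ and $\gamma\in[\frac\pi2,\pi]$.
\begin{enumerate}[(i)]
\item For every $y\in\Lambda$, there is a weight matrix~$W_y$ with $\gamma(C_{W_y})=\gamma$ that is $\rho_p(\gamma)$-adapted to~$y$.
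\item Fix any such matrices. Let $(X,f)$ be a $p$-objective minimization instance and $\alpha\geq1$. If $P\subseteq X$ contains an $\alpha$-approximate solution for $S(W_y,y)$ for each $y\in\Lambda$, then $P$ is an $(\alpha\cdot\rho_p(\gamma))$-approximation. The same holds if $P$ is an $\alpha$-approximation with respect to~$C_{W_y}$ for each $y\in\Lambda$.
\end{enumerate}
\end{theorem}
\begin{proof}
Lemma~\ref{lem:hub} or Lemma~\ref{lem:balanced} provides a matrix that is $\rho_p(\gamma)$-adapted to~$y$ and whose cone has inner angle at least~$\gamma$. Multiply all its off-diagonal entries by $\theta\in[0,1]$. The matrix remains $\rho_p(\gamma)$-adapted. By~\eqref{eq:rows}, the inner angle is continuous in~$\theta$ and equals~$\frac\pi2$ for $\theta=0$. So it equals~$\gamma$ for some~$\theta$, which proves~(i). For~(ii), let $x'\in X$ and apply Lemma~\ref{lem:transfer} with $y=f(x')/\ip\one{f(x')}$.
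\end{proof}

\begin{corollary}\label{cor:supported}
In every $p$-objective minimization instance, the $\gamma$-supported solutions form a $\rho_p(\gamma)$-approximation.
\end{corollary}
\begin{proof}
Let $x'\in X$ and $W:=W_y$ for $y=f(x')/\ip\one{f(x')}$. The set $Z:=\{z\in f(X)+\R^p_\geqq:Wz\leqq Wf(x')\}$ is nonempty and closed, and it is bounded since $0\leq W_{ii}z_i\leq(Wz)_i$. Let $z$ minimize $\ip\one{Wz}$ over~$Z$ and choose $x\in X$ with $f(x)\leqq z$. Then $f(x)$ is a minimizer, too. If $Wf(x'')\leqq Wf(x)$, then $f(x'')\in Z$, and minimality forces $Wf(x'')=Wf(x)$. So $x$ is optimal with respect to~$C_W$. By Lemma~\ref{lem:transfer}~(ii), it $\rho_p(\gamma)$-approximates~$x'$.
\end{proof}

The next corollary describes which term attains the minimum in~\eqref{eq:constants}. It is proved in Appendix~A.

\begin{corollary}\label{cor:regimes}
\begin{enumerate}[(i)]
\item If $p\leq5$, then $\rho_p(\gamma)=\sigma$ for all~$\gamma$. In particular, $\rho_2(\gamma)=1+\tan(\frac\gamma2-\frac\pi4)$.
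\item If $\gamma\in(\frac\pi2,\pi)$ and $p\geq2+2\kappa+\frac2\kappa$, then $\rho_p(\gamma)=1+\kappa<\sigma$. In this case, the $p$~matrices $H_1(\kappa),\dots,H_p(\kappa)$ suffice in Theorem~\ref{thm:main}.
\end{enumerate}
\end{corollary}

For $\gamma=\frac{2\pi}3$, we have $\kappa=1$. The factor is then approximately $1.27$, $1.50$, $1.71$, and $1.90$ for $p=2,3,4,5$, and it is~$2$ for all $p\geq6$.

For $p=2$, the matrix~$T_\gamma^\varphi$ of~\cite{HHRT} is $\rho_2(\gamma)$-adapted to $y=(\sqrt{\tan\varphi'},\sqrt{\tan\varphi})$, where $\varphi\in(0,\gamma-\frac\pi2)$ and $\varphi'=\gamma-\frac\pi2-\varphi$. Up to a positive constant, $S(T_\gamma^\varphi,y)$ is the scalarization used there. Hence, the main theorem of~\cite{HHRT} is a special case of Theorem~\ref{thm:main}.

\medskip
We turn to tightness. For $s\in[0,m]$, let
\[
A(s):=\frac{(m-s)^2}{p\,(m+s^2)}=\frac{(m-s)^2}{(m-s)^2+m(1+s)^2},\qquad
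B(s):=\frac{m-1}{m\,(1+s^2)}.
\]
The function~$A$ is strictly decreasing, and so is~$B$ if $p\geq3$. For $s=\sigma-1$ and $\gamma<\pi$, the first identity in~\eqref{eq:R} gives $(1+s)/(m-s)=R/m$ and, thus, $A(s)=m/(m+R^2)$. Therefore,
\begin{equation}\label{eq:Asigma}
A(\sigma-1)=(1-c)\,\frac mp,
\end{equation}
which is also true for $\gamma=\pi$. The following lemma states that a vector concentrated on coordinate~$i$ is far from every vector whose smallest coordinate is the $i$-th one. It is proved in Appendix~B.

\begin{lemma}\label{lem:angle}
Let $s\in[0,m)$ and $u,w\in\R^p_\geqq\setminus\{0\}$. Let $i$ be an index with $u_i=\min_ju_j$ and $\sum_{j\neq i}w_j\leq s\,w_i$. Then at least one of the following holds:
\begin{enumerate}[(a)]
\item $\sin^2\angle(u,w)\geq A(s)$;
\item $p\geq3$, $s\geq\frac1m$, and $\sin^2\angle(u,w)\geq B(s)$.
\end{enumerate}
If $u$ is a multiple of~$\one$, then (a) holds.
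\end{lemma}

We also need a classical covering theorem.

\begin{lemma}[Knaster, Kuratowski, and Mazurkiewicz~\cite{KKM}]\label{lem:kkm}
Let $F_1,\dots,F_p$ be closed subsets of $\Delta:=\{\lambda\in\R^p_\geqq:\ip\one\lambda=1\}$. If every $\lambda\in\Delta$ belongs to some~$F_i$ with $\lambda_i>0$, then $F_1\cap\dots\cap F_p\neq\emptyset$.
\end{lemma}

The core of the lower bound is the next proposition. Applying Jung's theorem to $p$~dual vectors at once would not give the term $1+\kappa$ exactly. We therefore apply it to each subset of $p-1$ vectors and interpolate between the resulting centers.

\begin{proposition}\label{prop:contains}
Let $\gamma\in[\frac\pi2,\pi]$. Every ordering cone~$C$ with $\gamma(C)\geq\gamma$ contains $\one-\rho_p(\gamma)\,e^i$ for some~$i$.
\end{proposition}
\begin{proof}
Write $\rho:=\rho_p(\gamma)$ and suppose that the claim is false. Then, for each~$i$, there is a unit vector $w^i\in C^*$ with $\ip{w^i}\one<\rho\,w^i_i$. Hence, there is some~$s$ with $0\leq s<\rho-1$ such that
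\[
\sum_{j\neq i}w^i_j\leq s\,w^i_i\qquad\text{for all }i.
\]
Since $\gamma(C)\geq\gamma$, we have $\ip{w^i}{w^j}\geq c$ for all $i,j$. Let $\delta:=(1-c)\frac{m-1}m$. From $s<\sigma-1$ and~\eqref{eq:Asigma}, and from $s<\kappa$, respectively, we obtain
\begin{equation}\label{eq:gap}
A(s)>(1-c)\,\frac mp\geq\delta\qquad\text{and, if }p\geq3,\qquad B(s)>\delta.
\end{equation}

Consider the convex cones $D_i:=\{u\in\R^p_\geqq:\ip u{w^i}\geq\sqrt{1-\delta}\,\norm u\}$. A nonzero $u\in\R^p_\geqq$ lies in~$D_i$ exactly if $\sin^2\angle(u,w^i)\leq\delta$. By Lemma~\ref{lem:angle} and~\eqref{eq:gap},
\begin{equation}\label{eq:notmin}
u_i>\min_ju_j\qquad\text{for all }u\in D_i\setminus\{0\}.
\end{equation}
For each~$k$, let $u^k$ be the point of minimum norm in the convex hull of the $m$~vectors $w^i$, $i\neq k$. By Lemma~\ref{lem:jung}~(ii), $u^k\in D_i$ for all $i\neq k$. For $\lambda\in\Delta$, the vector $u(\lambda):=\sum_k\lambda_ku^k$ lies in the convex hull of $w^1,\dots,w^p$ and is, in particular, nonzero. Define the closed sets
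\[
F_i:=\{\lambda\in\Delta:u_i(\lambda)=\min_ju_j(\lambda)\},
\]
which cover~$\Delta$. If $\lambda_i=0$, then $u(\lambda)\in D_i$ by convexity, so $\lambda\notin F_i$ by~\eqref{eq:notmin}. Thus, Lemma~\ref{lem:kkm} applies and yields some~$\lambda$ for which $u:=u(\lambda)$ is a multiple of~$\one$.

By the last statement of Lemma~\ref{lem:angle}, $\ip u{w^i}\leq\sqrt{1-A(s)}\,\norm u$ for all~$i$. Since $u$ is a convex combination of the~$w^i$, this implies $\norm u^2\leq1-A(s)$. On the other hand, Lemma~\ref{lem:jung}~(ii) gives $\norm u^2\geq1-(1-c)\frac mp$. This contradicts~\eqref{eq:gap}.
\end{proof}

\begin{theorem}\label{thm:tight}
Let $p\geq2$, $\gamma\in[\frac\pi2,\pi]$, $\alpha\geq1$, and $\varepsilon>0$. There are a $p$-objective minimization instance with $p+1$ solutions and a set~$P$ that is an $\alpha$-approximation with respect to every ordering cone of inner angle at least~$\gamma$, but is not an $(\alpha\cdot\rho_p(\gamma)-\varepsilon)$-approximation. For $\alpha=1$, the set~$P$ contains every solution that is optimal with respect to one of these cones.
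\end{theorem}
\begin{proof}
Write $\rho:=\rho_p(\gamma)$ and choose $\eta\in(0,\frac12)$ with $2\eta\alpha\rho<\varepsilon$. Let $X:=\{x_0,\dots,x_p\}$ and $P:=X\setminus\{x_0\}$, where
\[
f(x_0)=\one,\qquad f(x_i)=\alpha\bigl((1-2\eta)\rho\,e^i+\eta\one\bigr),\quad i=1,\dots,p.
\]
If $\gamma(C)\geq\gamma$, then the index~$i$ from Proposition~\ref{prop:contains} satisfies
\[
\alpha f(x_0)-f(x_i)=\alpha(1-2\eta)(\one-\rho e^i)+\alpha\eta\one\in C+\R^p_>.
\]
So $P$ is an $\alpha$-approximation with respect to~$C$. For $\alpha=1$, Observation~\ref{obs:dominated} shows that $x_0$ is not optimal with respect to~$C$. Finally, $f_i(x_i)>\alpha\rho-\varepsilon=(\alpha\rho-\varepsilon)f_i(x_0)$ for all $i\geq1$.
\end{proof}

An $\alpha$-approximation with respect to~$C_W$ in a finite instance contains an $\alpha$-approximate solution for every scalarization $S(W,y)$. Hence, both statements of Theorem~\ref{thm:main}~(ii), as well as Corollary~\ref{cor:supported}, are tight.

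\medskip
Definition~\ref{def:angle} measures a cone from the outside. To measure it from the inside, let the \emph{aperture} $\omega(C)$ be the largest aperture of a circular cone contained in~$C$. It equals $\gamma(C)$ for $p=2$. In general, it ranges from $\omega_p:=2\arcsin(1/\sqrt p)$ for the Pareto cone to~$\pi$ for half spaces. Our tools also give the exact factor for this measure. The proof is in Appendix~C.

\begin{theorem}\label{thm:aperture}
Let $\omega\in[\omega_p,\pi)$, $T:=\tan\frac\omega2$, and $\hat\sigma:=pT/(T+\sqrt m)$. Define $\hat\rho_p(\omega):=\hat\sigma$ for $p\leq5$ and
\[
\hat\rho_p(\omega):=\min\{\hat\sigma,1+\tau\},\qquad
\tau:=\sqrt{\max\left\{\frac{(m-1)T^2-1}m,\ \frac1{(m-2)^2}\right\}},
\]
for $p\geq6$. Then Theorem~\ref{thm:main}, Corollary~\ref{cor:supported}, Proposition~\ref{prop:contains}, and Theorem~\ref{thm:tight} remain true if inner angle~$\gamma$ is replaced by aperture~$\omega$ and $\rho_p(\gamma)$ by~$\hat\rho_p(\omega)$.
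\end{theorem}

Consider any notion of angle that is monotone under inclusion and assigns to circular cones their aperture and to wedges their dihedral angle. Its value on~$C$ lies between $\omega(C)$ and~$\gamma(C)$. For $\gamma\in[\frac\pi2,\pi)$, the best factor achieved by the ordering cones of angle at least~$\gamma$ therefore lies between $\rho_p(\gamma)$ and~$\hat\rho_p(\gamma)$. Since $\hat\rho_p(\gamma)\leq1+\tan\frac\gamma2$ for $p\geq6$, it is bounded independently of~$p$ for every such notion.

\section{Structural Results for Maximization Problems}
For maximization problems, the order in the definition of optimality is reversed, and $x$ $\alpha$-approximates~$x'$ if $\alpha f(x)\geqq f(x')$. It is known that $\gamma$-supported solutions give no guarantee if $\gamma=\pi$~\cite{BRTV} or if $p=2$ and $\gamma>\frac\pi2$~\cite{HHRT}. Proposition~\ref{prop:contains} settles all remaining cases.

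\begin{theorem}
For all $p\geq2$, $\gamma\in(\frac\pi2,\pi]$, and $\alpha\geq1$, there is a $p$-objective maximization instance whose $\gamma$-supported solutions do not form an $\alpha$-approximation.
\end{theorem}
\begin{proof}
We have $\rho:=\rho_p(\gamma)>1$. Let $X:=\{x_0,\dots,x_p\}$ with $f(x_0)=\one$ and
\[
f(x_i)=\one+\frac{\one-\rho e^i}{\rho-1}+\frac{\one}{2\alpha}\in\R^p_>,\qquad i=1,\dots,p.
\]
If $\gamma(C)=\gamma$, then $f(x_i)-f(x_0)\in C+\R^p_>$ for some~$i$ by Proposition~\ref{prop:contains}. As in Observation~\ref{obs:dominated}, it follows that $x_0$ is not $\gamma$-supported. Since $\alpha f_i(x_i)=\frac12<f_i(x_0)$, no other solution $\alpha$-approximates~$x_0$.
\end{proof}

\section{Conclusions and Additional Notes}
We have determined the exact approximation factor of $\gamma$-supported solutions for all inner angles and all numbers of objectives. For up to five objectives, it is given by one formula that extends the biobjective one. For many objectives, it equals $1+\kappa$. In particular, the linear growth in~$p$ known for weighted sums occurs for no fixed inner angle below~$\pi$.

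\medskip
Like those of~\cite{HHRT}, our results are structural, and we make no claim about the complexity of solving $S(W,y)$. The continuum of scalarizations can, however, be avoided. If $y\leqq tf(x')\leqq(1+\varepsilon)y$ for some $t>0$, the proof of Lemma~\ref{lem:transfer} loses only an additional factor of $1+\varepsilon$. Thus, when the objective values lie between known positive bounds, a finite geometric grid of vectors~$y$ as in~\cite{BRTV} suffices.

\medskip
For $p\geq3$, cones of equal inner angle need not be congruent. In the setting of Corollary~\ref{cor:regimes}~(ii), congruent copies of one cone attain the optimal factor, whereas Example~\ref{ex:circular} shows that copies of a circular cone attain no finite factor. We do not know whether a single shape attains $\rho_p(\gamma)$ for all $p$ and~$\gamma$.

\section*{Appendix A -- Proof of Corollary~\ref{cor:regimes}}
\begin{proof}
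If $\kappa=0$ or $\kappa\geq m$, then clearly $\sigma\leq1+\kappa$. Let $0<\kappa<m$. By~\eqref{eq:Asigma} and monotonicity of~$A$, we have $1+\kappa<\sigma$ exactly if $A(\kappa)>\frac m{p(1+\kappa^2)}$, that is, if $(m-\kappa)^2(1+\kappa^2)>m(m+\kappa^2)$. After expanding and dividing by~$\kappa$, this reads
\[
Q:=\kappa^3-2m\kappa^2+(m^2-m+1)\kappa-2m>0.
\]

For $m\leq3$, we have $Q<-m\kappa^2+(m^2-m+1)\kappa-2m<0$, since the discriminant $(m^2-m+1)^2-8m^2$ is negative. For $m=4$, we have $Q=(\kappa-1)^2(\kappa-6)-2<0$. Moreover, $p=2$ gives $1+2\kappa^2=\tan^2\frac\gamma2$, so $\sigma=2/(1+\cot\frac\gamma2)=1+\tan(\frac\gamma2-\frac\pi4)$. This proves~(i).

Under the assumptions of~(ii), we have $0<\kappa<m$ and
\[
Q=\kappa^3+\kappa+m\kappa\Bigl(m-1-2\kappa-\frac2\kappa\Bigr)>0.
\]
As $p\geq3$, the proof of Lemma~\ref{lem:hub} shows that the cones $C_{H_k(\kappa)}$ have inner angle exactly~$\gamma$.
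\end{proof}

\section*{Appendix B -- Proof of Lemma~\ref{lem:angle}}
\begin{proof}
Since $w\neq0$, we have $w_i>0$, and we may assume that $i=p$ and $w_p=1$. As $A$ and~$B$ are nonincreasing, we may also decrease~$s$ until $\sum_{j<p}w_j=s$. Then $\norm w^2\geq1+s^2/m$, so
\[
\cos^2\angle(\one,w)\leq\frac{m(1+s)^2}{p\,(m+s^2)}=1-A(s).
\]
This proves the last statement.

For general~$u$, choose $b\in(0,1)$ with
\[
\sum_{j<p}\max\{b-w_j,0\}=1-b.
\]
Such a number exists because the left-hand side is continuous in~$b$, vanishes at $b=0$, and is at least $m-s>0$ at $b=1$. Define $v_j:=\max\{w_j,b\}$ for $j<p$, $v_p:=b$, and $d:=w-v$. Then $d_p=1-b$, $-b\leq d_j\leq0$ for $j<p$, and $\sum_jd_j=0$. In particular, $v\geqq b\one$ and $\sum_jv_j=1+s$.

Since $v_j=b$ whenever $d_j\neq0$, we have $\ip dv=0$, so $\norm w^2=\norm v^2+\norm d^2$. Furthermore, $\ip du=\sum_{j<p}d_j(u_j-u_p)\leq0$, so $0\leq\ip uw\leq\ip uv\leq\norm u\norm v$. Hence,
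\begin{equation}\label{eq:sin}
\sin^2\angle(u,w)\geq\frac1{1+\norm v^2/\norm d^2}.
\end{equation}

\emph{Case 1: $w_j\leq b$ for all $j<p$.} Then $v=b\one$ and $b=(1+s)/p$. The Cauchy--Schwarz inequality gives $\norm d^2\geq(1-b)^2(1+\frac1m)$. Thus,
\[
\frac{\norm v^2}{\norm d^2}\leq\frac{m\,b^2}{(1-b)^2}=\frac{m(1+s)^2}{(m-s)^2},
\]
and \eqref{eq:sin} yields~(a).

\emph{Case 2: $w_j>b$ for some $j<p$.} Then at most $m-1$ of the numbers $d_1,\dots,d_m\in[-b,0]$ are nonzero, and their sum is $-(1-b)<0$. This implies $m\geq2$ and $1-b\leq(m-1)b$, as well as $\norm d^2\geq(1-b)^2\frac m{m-1}$. With $E:=\sum_j(v_j-b)=1+s-pb\geq0$, we obtain
\[
\frac1m\leq b\leq\frac{1+s}p<1
\]
and, in particular, $s\geq\frac1m$. Since $v-b\one$ is nonnegative,
\[
\norm v^2=pb^2+2bE+\norm{v-b\one}^2\leq pb^2+2bE+E^2=N(b)^2,
\]
where $N(t):=\sqrt{mt^2+(1+s-mt)^2}$. The function~$N$ is convex, being the norm of an affine map. So the sublevel sets of $t\mapsto N(t)/(1-t)$ on $[\frac1m,\frac{1+s}p]$ are intervals, and this quotient is maximal at an endpoint. Evaluating it at both endpoints gives
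\[
\frac{\norm v^2}{\norm d^2}\leq\frac{m-1}m\cdot\frac{N(b)^2}{(1-b)^2}
\leq\max\left\{\frac{1+ms^2}{m-1},\ \frac{m^2-1}m\cdot\frac{(1+s)^2}{(m-s)^2}\right\}.
\]
If the first term is the maximum, then \eqref{eq:sin} yields~(b). Otherwise, it yields~(a), because $\frac{m^2-1}m\leq m$.
\end{proof}

\section*{Appendix C -- Proof of Theorem~\ref{thm:aperture}}
\begin{proof}
It suffices to prove the analogues of Theorem~\ref{thm:main}~(i) and Proposition~\ref{prop:contains}, since the other proofs use the inner angle only through these two statements. Write $\hat\rho:=\hat\rho_p(\omega)$ and $\nu:=\cos^2\frac\omega2=1/(1+T^2)$.

By duality, $\omega(C)\geq\omega$ holds exactly if $C^*\subseteq K(u,\pi-\omega)$ for some unit vector~$u$. Setting the negative entries of~$u$ to zero does not decrease $\ip uw$ for $w\in C^*$ and does not increase~$\norm u$. Hence, $\omega(C)\geq\omega$ holds exactly if there is a nonzero $u\in\R^p_\geqq$ with
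\begin{equation}\label{eq:axis}
\sin^2\angle(u,w)\leq\nu\qquad\text{for all }w\in C^*\setminus\{0\}.
\end{equation}
Since circular cones are convex, it is enough to check the rows $w^1,\dots,w^p$ of~$W$ when $C=C_W$. In particular, $\sin\frac{\omega(C_W)}2=\max_{\norm u=1}\min_i\ip u{w^i}/\norm{w^i}$ is continuous in~$W$.

As $\omega\geq\omega_p$, we have $mT^2\geq1$. Choose $\gamma\in[\frac\pi2,\pi)$ such that $1+p\kappa^2=mT^2$. Then $\sigma=\hat\sigma$ and, by~\eqref{eq:Asigma},
\begin{equation}\label{eq:nu}
A(\hat\sigma-1)=(1-c)\,\frac mp=\nu.
\end{equation}

\emph{Upper bound.} Let $y\in\Lambda$. The matrix from Lemma~\ref{lem:balanced} is $\hat\sigma$-adapted to~$y$, and its rows satisfy~\eqref{eq:axis} by Lemma~\ref{lem:jung}~(ii) and~\eqref{eq:nu}. For $p\geq6$ and $y_k=\min_jy_j$, the matrix $H_k(\tau)$ is $(1+\tau)$-adapted to~$y$. With $u:=m\tau e^k+\sum_{j\neq k}e^j$ and $i\neq k$, its rows satisfy
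\[
\sin^2\angle(u,e^i+\tau e^k)=\frac{m-1}{m(1+\tau^2)}\leq\nu,\qquad
\sin^2\angle(u,e^k)=\frac1{1+m\tau^2}\leq\frac{m-1}{m(1+\tau^2)}.
\]
Indeed, the two inequalities are equivalent to $m\tau^2\geq(m-1)T^2-1$ and $m(m-2)\tau^2\geq1$, respectively. Thus, some matrix is $\hat\rho$-adapted to~$y$ and has a cone of aperture at least~$\omega$. Scaling its off-diagonal entries as in the proof of Theorem~\ref{thm:main} makes the aperture equal to~$\omega$.

\emph{Lower bound.} Let $\omega(C)\geq\omega$, let $u$ be as in~\eqref{eq:axis}, and let $u_i=\min_ju_j$. Suppose that $\one-\hat\rho e^i\notin C$. Then some nonzero $w\in C^*$ satisfies $\sum_{j\neq i}w_j=s\,w_i$ with $0\leq s<\hat\rho-1$. By~\eqref{eq:nu}, $A(s)>\nu$, so alternative~(b) of Lemma~\ref{lem:angle} must hold. That is,
\[
m\geq2,\qquad\frac1m\leq s<m,\qquad B(s)\leq\nu<A(s).
\]
Expanding both sides verifies the identity
\[
pm\,(m+s^2)(1+s^2)\bigl(A(s)-B(s)\bigr)=ms^2\left[\Bigl(s+\frac1s-m\Bigr)^2-\Bigl(m+1-\frac1m\Bigr)\right].
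\]
Since $A(s)>B(s)$, it follows that
\begin{equation}\label{eq:far}
\Bigl|s+\frac1s-m\Bigr|>\sqrt m.
\end{equation}
If $2\leq m\leq4$, then $2\leq s+\frac1s\leq m+\frac1m$ shows that the left-hand side is at most $\max\{m-2,\frac1m\}\leq\sqrt m$, a contradiction. If $m\geq5$, then $B(s)\leq\nu$ means $ms^2\geq(m-1)T^2-1$, so $s<\tau$ forces $s<\frac1{m-2}$. Hence, $m-2<s+\frac1s\leq m+1$, and the left-hand side of~\eqref{eq:far} is at most $2<\sqrt m$. This is again a contradiction.
\end{proof}

\end{document}
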